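# Near-Bayesian prediction with sequential kernel regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a sequential Gaussian approximation for kernel regression models whose worst-case regret is within one logarithmic factor of the classical bound for exact Bayesian inference. The result holds for every kernel, every data sequence and every log-concave likelihood of one latent function, non-smooth likelihoods being handled by a slight smoothing. The new ingredient is a rule for forgetting: a covariance update is undone once the mean has drifted away from it, while the mean stays where it is. For logistic regression with $d$ weights of norm at most $B$, a randomized version has expected regret $O(d\log^2(BT))$ over $T$ examples and uses $O(d^2\log(BT))$ operations per example. Earlier bounds at comparable cost grow at least linearly in $B$. We also show that the standard Gaussian filters, which never forget, can have linear regret for exponentially many rounds.

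## 1 Introduction

Exact Bayesian inference with a Gaussian process prior predicts well on any data sequence [13], but outside Gaussian regression the posterior has no compact form. Jaakkola and Haussler [10] proposed to carry a single Gaussian along the sequence, and showed that its update is a rank one recurrence on the kernel. Their sequential method is specific to the logistic likelihood, whereas their general theorem, for all log-concave likelihoods, concerns only MAP estimation. Neither result says how much of the Bayesian performance survives. We show that one Gaussian, updated at the same amortized cost, can retain the Bayesian guarantee up to a logarithm.

Section 2 sets up the problem for binary labels and shows why the existing updates fail. Section 3 describes the new method, its kernel form and its cost. Section 4 states the general theorem. Proofs and further examples are in the appendices.

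## 2 Binary classification

Represent the inputs $X_1,\dots,X_T$ by feature vectors $x_t\in\mathbb R^d$ with $x_s^\top x_t=K(X_s,X_t)$. This is possible for any kernel, with $d\le T$. A parameter $\theta$ with prior $\mathcal N(0,I)$ gives the label $Y_t=\pm1$ the probability $P(Y_t|z)=\sigma(Y_tz)$, where $z=\theta^\top x_t$ and $\sigma$ is the logistic function. Write $\ell_t(z)=-\log P(Y_t|z)$.

A sequential method announces a distribution $\hat P_t$ before it sees $Y_t$. Its *regret* against $\theta$ is

$$R_T(\theta)=\sum_{t=1}^T\Big(-\log \hat P_t(Y_t)-\ell_t(\theta^\top x_t)\Big).\tag{1}$$

Suppose $0\le\ell_t''\le\beta$, which holds with $\beta=1/4$ in the logistic case, and let $\mathbf K$ be the Gram matrix. Kakade, Seeger and Foster [13] proved that exact Bayesian prediction satisfies, for every sequence and every $\theta$,

$$R_T(\theta)\le \tfrac12|\theta|^2+\tfrac12\Gamma,\qquad \Gamma=\log\det(I+\beta\mathbf K).\tag{2}$$

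The scale of the kernel enters only through a logarithm. This is the feature of (2) that inexpensive methods have not reproduced.

### 2.1 Earlier guarantees

The standard test case is linear logistic regression with $|X_t|\le1$ and weights of norm at most $B$. It corresponds to the kernel $B^2X^\top X'$ and $|\theta|\le1$. The table omits constant factors and lower order costs.

| Method | Regret | Operations per example |
|---|---|---|
| Bayesian prediction by sampling [7, 6] | $d\log(BT)$ | polynomial in $d,B,T$ |
| Online Newton step [9] | $d\,e^{B}\log T$ | $d^2$, plus a projection |
| Jézéquel, Gaillard and Rudi [11] | $dB\log(BT)$ | $d^2$ |
| Corollary 1 (in expectation) | $d\log^2(BT)$ | $d^2\log(BT)$ |

These works, and the multi-class extension [1], leave open whether a polylogarithmic dependence on $B$ is possible at the cost of a second order method. For online variational inference, the general bounds for convex losses are of order $\sqrt T$ [4]. See also [14, 15] for recent analyses of approximate sequential posteriors.

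### 2.2 A limitation of plain filters

In this subsection each example may carry a known offset $o$, so that its latent value is $o+\theta^\top x$. Offsets affect neither (2) nor our upper bounds.

**Definition 1** *A plain filter keeps a mean $\mu$ and a covariance $\Sigma$, initially $0$ and $v_0I$. Its prediction is a function of $m=o+\mu^\top x$ and $v=x^\top\Sigma x$. After seeing the label $Y$ it sets*

$$\mu\leftarrow\mu+g\,\Sigma x,\qquad \Sigma\leftarrow\Sigma-h\,\Sigma xx^\top\Sigma,$$

*where $g$ and $h<1/v$ are functions of $(m,v,Y)$.*

These functions and $v_0$ may be tuned to $d$, $B$ and $T$. Three standard members of the class are the variational recurrence of [10], the local quadratic update of [18], and moment matching [16, 5].

**Lemma 1** *Let $d\ge8$ and $B>2d$. In each of the following cases there are $T$ examples with unit inputs, and a vector $\theta$ with $|\theta|=B$, such that $R_T(\theta)\ge T/2$ for the logistic likelihood:*

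1. *the method is any plain filter, and $T\le\frac14d^2\log(B/2d)$;*
2. *the method is one of the three standard filters with $v_0\le B^2$, and $200\log B\le d\le B/8$ and $\log(1+T)\le B/104$.*

Thus no choice of coefficients gives a plain filter regret nearly linear in $d$ and polylogarithmic in $B$. The covariance can shrink while the mean is still far from the target, and a plain filter does not notice. The proof is in Appendix A.

## 3 Sequential formulation

### 3.1 A filter that forgets

We build the covariance from a list of Gaussian pseudo-observations. Each records where the mean was when it was created, so that we can later check whether it is still relevant. The definition applies to any likelihood $P_t(y|z)$ with a scalar latent value $z$.

**Definition 2** *Fix $N\ge20$ and put $r=\sqrt{\log N}$. The forgetting filter keeps a mean $\mu$, initially $0$, and a set $\mathcal I$ of past indices, initially empty. Each $i\in\mathcal I$ carries numbers $z_i,v_i,w_i$, and the covariance is defined by*

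$$\Sigma^{-1}=I+\sum_{i\in\mathcal I}\frac{w_i}{v_i}\,x_ix_i^\top.\tag{3}$$

*Example $t$ is processed as follows.*

**Predict.** *With $m_t=\mu^\top x_t$ and $v_t=x_t^\top\Sigma x_t$, announce*

$$\hat P_t(y)=\Big(1-\frac1N\Big)E_{Z\sim\mathcal N(m_t,v_t)}P_t(y|Z)+\frac1N E_{Z\sim\mathcal N(0,N^2)}P_t(y|Z).\tag{4}$$

**Move.** *Let $q_t(z)\propto\mathcal N(z;m_t,v_t)\,e^{-\ell_t(z)}$ and compute*

$$\lambda_t=-E_{q_t}\ell_t'(Z),\qquad c_t=\tfrac12\sqrt{v_t}\;E_{q_t}|\ell_t'(Z)+\lambda_t|.$$

*If $|\lambda_t|\sqrt{v_t}\le6r$, put $a_t=\lambda_t\sqrt{v_t}$ and $p_t=\min\{1,c_t/(42r)\}$. Otherwise put $a_t=3r\,\mathrm{sign}(\lambda_t)$ and $p_t=0$. Set*

$$\mu\leftarrow\mu+a_t\,\Sigma x_t/\sqrt{v_t}.\tag{5}$$

**Store.** *Put $z_t=\mu^\top x_t$, using the new mean. In the deterministic version $w_t=p_t$. In the randomized version $w_t=1$ with probability $p_t$, and $w_t=0$ otherwise. If $w_t>0$, add $t$ to $\mathcal I$.*

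**Forget.** *While some $i\in\mathcal I$ satisfies*

$$|\mu^\top x_i-z_i|>30r\sqrt{v_i}\qquad\text{or}\qquad x_i^\top\Sigma x_i>4v_i,\tag{6}$$

*delete one such index. A deletion changes $\Sigma$ through (3) and leaves $\mu$ unchanged.*

In the logistic case $-\ell_t'(z)=Y_t\sigma(-Y_tz)$ is the signed dual coefficient of [10]. Its posterior mean drives the mean update, and its mean absolute deviation drives the covariance update.

Several ingredients have precedents. The unclipped step (5) is the mean update of moment matching [16, 5]. Random selection of rank one updates is used in [3]. Cutting plane methods discard old constraints [19, 2], although they then recompute the center. Portfolio algorithms such as [20] pay for restarts with negative regret. Here updates are discarded one at a time, their effect on the mean is kept, and each discarded update is paid for separately.

### 3.2 Kernel extension

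Let $D=\mathrm{diag}(v_i/w_i)_{i\in\mathcal I}$, $G=(\mathbf K_{\mathcal I\mathcal I}+D)^{-1}$ and $k_t=(K(X_i,X_t))_{i\in\mathcal I}$. The matrix inversion lemma applied to (3) gives

$$\Sigma x_t=x_t-\sum_{i\in\mathcal I}(Gk_t)_i\,x_i,\qquad v_t=K(X_t,X_t)-k_t^\top Gk_t .$$

For $i\in\mathcal I$ it also gives

$$x_i^\top\Sigma x_t=D_{ii}(Gk_t)_i,\qquad x_i^\top\Sigma x_i=D_{ii}-D_{ii}^2G_{ii}.$$

The mean is therefore a kernel expansion over the examples seen so far. The values $\mu^\top x_i$ and both tests in (6) can be maintained without feature vectors.

### 3.3 Efficient implementation

We count arithmetic operations and kernel evaluations. Each example also needs a constant number of one dimensional integrals, whose required accuracy is discussed at the end of Appendix C.

Let $k$ be the largest size reached by $\mathcal I$. An index is inserted at most once and deleted at most once, and each such change updates $G$ in $O(k^2)$ operations. The amortized cost per example is thus $O(T+k^2)$. Since $k\le T$, the total never exceeds the $O(T^3)$ of the recurrence in [10].

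With explicit features we store $\Sigma$ itself. A rank one change costs $O(d^2)$, and refreshing the tests costs $O(kd)$. The amortized cost per example is then $O(d^2+kd)$. The purpose of the randomized version is to keep $k$ small.

## 4 Generic kernel regression

We now allow discrete or continuous responses. For $f$ in the reproducing kernel Hilbert space of $K$, let $R_T(f)$ be the regret (1) with $f(X_t)$ in place of $\theta^\top x_t$.

**Theorem 1** *Let $P_t(y|z)$ be conditional probability models and $K$ a positive semi-definite kernel. Assume that*

1. *for each $y$ and $t$, the function $-\log P_t(y|z)$ has a continuous second derivative in $z$ with values in $[0,\beta]$;*
2. *$N\ge\max\{20,T,\beta\}$, and $0<K(X_t,X_t)\le N$ for all $t$.*

*Then for every data sequence and every $f$ with $\max_t|f(X_t)|\le N$, the deterministic forgetting filter satisfies*

$$R_T(f)\le\tfrac12\|f\|_K^2+650\,\log N\,\log\det(I+\beta\mathbf K)+6.\tag{7}$$

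*For every sequence fixed in advance, the randomized version satisfies (7) in expectation, and $E\,k\le\log_2\det(I+\beta\mathbf K)$.*

The model need not be correct, and the losses need no lower bound on their curvature. Specializing to the problem of Section 2.1 gives the following.

**Corollary 1** *Consider logistic or probit regression in $\mathbb R^d$ with $|X_t|\le1$ and $B\ge2$. On every fixed sequence, the randomized filter has expected regret $O(d\log^2(BT))$ against the best weight vector of norm at most $B$. Its expected memory and its expected amortized cost per example are $O(d^2\log(BT))$.*

The proof of the theorem has two parts. Appendix B shows that a convex loss lies above a linear function plus a multiple of an absolute value, up to a constant proportional to $p_t$. Appendix C adds up these constants. A pseudo-observation that fails the first test in (6) earns more than its own constant. Those that fail the second test make up at most a quarter of the total weight. What remains is the weight of the survivors, and their determinant bounds it.

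Appendix D proves the corollary and treats non-smooth likelihoods and noise-free labels.

## 5 Discussion

A single Gaussian can keep the Bayesian regret guarantee up to a logarithm, at the cost of the usual rank one recurrences. Lemma 1 shows that better coefficients in those recurrences would not have achieved this. Withdrawing covariance updates does.

The result has limits. It concerns cumulative predictive loss, and does not say that the Gaussian is close to the posterior. The constants were chosen for ease of proof and are large. The version with small memory is randomized, and its guarantee is in expectation. We have treated one latent function, so the softmax model is not covered. We do not know whether the factor $\log N$ can be removed at the same cost.

## A Proof of the bound for plain filters

Fix any $\theta$ with $|\theta|=B$. We present the examples in sweeps of length $d$.

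Suppose that a sweep starts with $\Sigma=vI$ and $\rho=|\theta-\mu|\ge2d$. Choose an orthonormal basis $b_1,\dots,b_d$ in which $\theta-\mu$ has coordinates

$$\big(\sqrt{\rho^2-4(d-1)},\,2,\dots,2\big).$$

All coordinates are at least $2$, and their sum is at most $2\rho$. Let $Y$ be a label to which the filter gives probability at most $1/2$ when $m=0$ and the variance is $v$. Present the inputs $x=Yb_j$ in turn, each with offset $-\mu^\top x$ and label $Y$.

An update along one basis vector does not affect the others, so every example in the sweep produces the same triple $(0,v,Y)$. On each, the filter loses at least $\log2$ and $\theta$ loses at most $\log(1+e^{-2})$. The difference exceeds $1/2$.

After the sweep $\Sigma=v'I$ with $v'=v(1-hv)$, and the mean has moved by $\eta\sum_jb_j$ with $\eta=gYv$. The new distance $\rho'$ satisfies

$$\rho'^2\ge\rho^2-4|\eta|\rho+d\eta^2\ge(1-4/d)\rho^2\ge e^{-8/d}\rho^2.\tag{8}$$

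After $n$ sweeps, $\rho\ge Be^{-4n/d}$. Another sweep can start as long as $n\le\frac d4\log(B/2d)$, which proves the first claim.

For the second claim we check that at $m=0$ the three standard filters satisfy

$$|g|\le\frac12,\qquad \frac1{v'}\ge\frac1v+\frac1{10+3v}.\tag{9}$$

- For the local quadratic update, $|g|=v'/(2v)$ and the precision increases by $1/4$.
- For the variational update, $|g|=v'/(2v)$ and the precision increases by $\tanh(\xi/2)/(2\xi)\ge1/(4+2\xi)$. Here $\xi^2=v'+v'^2/4$, so $\xi\le1+v/2$.
- For moment matching, $|g|=2E\sigma'(Z)\le1/2$ with $Z\sim\mathcal N(0,v)$. The second moment is unchanged by symmetry, so $v'=v-g^2v^2$ and $1/v'\ge1/v+g^2$. The number $E\sigma'(Z)$ is the maximum of a density with variance $v+\pi^2/3$, namely that of $Z$ plus an independent logistic variable. A density with variance $s^2$ has maximum at least $1/(\sqrt{12}\,s)$. Hence $g^2\ge1/(3v+\pi^2)$.

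By (9), each sweep that starts with $v\ge1$ divides $v$ by at least $14/13$. There are at most $29\log B$ such sweeps, and by (8) they leave $\rho\ge B/2$.

Number the later sweeps $j=0,1,\dots$. Sweep $j$ has $v\le13/(13+j)$, and (8) gives $\rho'\ge\rho-4|\eta|\ge\rho-2v$. These sweeps reduce $\rho$ by at most $26\log(1+T)\le B/4$ in total. Thus $\rho\ge B/4\ge2d$ throughout. □

## B A lower bound for a single loss

The dual formulation of [10] bounds a convex loss by its tangent lines. We average the tangent lines under the one step posterior, with two different weightings. Let $\varphi$ be the standard normal density.

**Lemma 2** *Let $\psi$ be twice continuously differentiable with $0\le\psi''\le b$, and suppose that $q=\varphi e^{-\psi}$ is a probability density with mean zero. Let $U\sim q$ and $c=\frac12E|\psi'(U)|$. Then $c\le b/2$, and for all $s\in\mathbb R$ and $R>0$,*

$$\psi(s)\ge c|s|-\log\big(1+\sqrt{2\pi}\,c\big)-2\min\big\{1,\;2Rc+2e^{-R^2/2}\big\}.\tag{10}$$

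**Proof:** Hargé's inequality [8] states that if $U$ has mean zero and a log-concave density with respect to the standard normal law, then $Eh(U)\le\int h\varphi$ for every convex $h$. Taking $h$ to be the square, the positive part and exponentials gives

$$EU^2\le1,\qquad EU_+\le\varphi(0),\qquad P(|U|>R)\le2e^{-R^2/2}.$$

Put $\kappa=1-EU^2\in[0,1]$. Since $q'(s)=-(s+\psi'(s))q(s)$, integration by parts gives

$$E\psi'(U)=0,\qquad E[U\psi'(U)]=\kappa .$$

In particular $E\psi'(U)_+=c$. As $\psi'$ is $b$-Lipschitz, $(2c)^2\le\mathrm{Var}\,\psi'(U)\le b^2$.

The tangent line at $U$ gives

$$\psi(s)\ge\psi(0)-J+\psi'(U)s,\qquad J=\psi(0)-\psi(U)+U\psi'(U)\ge0 .$$

Jensen's inequality gives $\psi(0)\le E\psi(U)$, so $EJ\le\kappa$. Now use the weights

$$\omega_\pm=1\pm\big(\mathbf 1\{\psi'(U)>0\}-P(\psi'(U)>0)\big).$$

They lie in $[0,2]$, have mean one, and satisfy $E[\omega_\pm\psi'(U)]=\pm c$. Averaging the tangent inequality with each of them yields

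$$\psi(s)\ge\psi(0)-2\kappa+c|s|.\tag{11}$$

To bound $\psi(0)$ and $\kappa$, define

$$F(x)=E[\psi'(U)\mathbf 1\{U>x\}]=q(x)-E[U\mathbf 1\{U>x\}].$$

The first expression shows that $F\le c$. Since $EU=0$, the second shows that $F\le q$ and $\int F=1-EU^2=\kappa$. Splitting this integral at $|x|=R$ gives $\kappa\le2Rc+2e^{-R^2/2}$.

Finally, $q(0)=F(0)+EU_+\le c+\varphi(0)$, so $-\psi(0)\le\log(1+\sqrt{2\pi}\,c)$. Substituting in (11) proves (10). □

## C Proof of Theorem 1

Projecting $f$ onto the span of the features gives $\theta$ with $\theta^\top x_t=f(X_t)$ and $|\theta|\le\|f\|_K$. By (5), $z_t=m_t+a_t\sqrt{v_t}$. Define

$$u_t=\frac{\theta^\top x_t-m_t}{\sqrt{v_t}},\qquad e_t=\frac{\theta^\top x_t-z_t}{\sqrt{v_t}}=u_t-a_t,\qquad \Delta_t=a_tu_t-\tfrac12a_t^2 .$$

We first bound the regret on one example.

**Lemma 3** *For every $t$,*

$$-\log\hat P_t(Y_t)-\ell_t(\theta^\top x_t)\le\Delta_t-p_t\big(42r|e_t|-336r^2\big)+6/N.\tag{12}$$

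*Moreover, $p_t\le\beta v_t$.*

**Proof:** Drop the index $t$, and write $\ell^*=\ell(\theta^\top x)$, $\bar\ell=-\log\hat P(Y)$ and $\hat\ell=-\log E_{\mathcal N(m,v)}e^{-\ell}$. Keeping either term of (4) gives

$$\bar\ell\le\hat\ell+2/N,\qquad \bar\ell\le\ell^*+3r^2.\tag{13}$$

For the second inequality we used (2) with one example, feature $N$ and parameter $\theta^\top x/N\in[-1,1]$. It bounds $\bar\ell-\ell^*$ by $\log N+\frac12+\frac12\log(1+N^3)\le3r^2$.

Let $\bar a=\lambda\sqrt v$. Integration by parts shows that $\bar a$ is the mean of $(Z-m)/\sqrt v$ under $q_t$. The centered variable $(Z-m)/\sqrt v-\bar a$ has density $\varphi e^{-\psi}$, where

$$\psi(s)=\ell\big(m+\sqrt v(\bar a+s)\big)-\hat\ell+\bar as+\tfrac12\bar a^2 .$$

Evaluating at $s=u-\bar a$ gives the identity

$$\hat\ell-\ell^*=\bar au-\tfrac12\bar a^2-\psi(u-\bar a).\tag{14}$$

Lemma 2 applies with $c=c_t$ and $b=\beta v$. Hence $p\le c\le\beta v/2\le N^2/2$, where we used $\Sigma\preceq I$. Take $R=\sqrt2\,r$ in (10). Since $r^2\ge\log20$, we have $\sqrt{2\pi}+4\sqrt2\,r\le8r$ and $2+\log(1+\sqrt{2\pi}N^2/2)\le3r^2$. Therefore

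$$\psi(s)\ge c|s|-\min\{8rc+4/N,\;3r^2\}.\tag{15}$$

*Unclipped step.* Here $a=\bar a$ and $c\ge42rp$. If $p<1$ then $8rc=336r^2p$, and if $p=1$ then $3r^2\le336r^2p$. In either case $\psi(e)\ge p(42r|e|-336r^2)-4/N$. Combining this with (13) and (14) gives (12).

*Clipped step.* Here $|\bar a|>6r$, $p=0$ and $a=\alpha\bar a$, with $\alpha=3r/|\bar a|<1/2$. Average the two inequalities in (13) with weights $\alpha$ and $1-\alpha$, and use (14) with $\psi\ge-3r^2$:

$$\bar\ell-\ell^*\le\alpha\big(\bar au-\tfrac12\bar a^2\big)+3r^2+2/N=\Delta-\tfrac12\alpha(1-\alpha)\bar a^2+3r^2+2/N .$$

Since $\frac12\alpha(1-\alpha)\bar a^2\ge\frac34r|\bar a|\ge\frac92r^2$, (12) follows. □

For each stored index $i$, let $e_i^\circ=(\mu^\top x_i-z_i)/\sqrt{v_i}$, where $\mu$ is the mean at the moment $i$ is deleted. If $i$ is never deleted, use the final mean. If $i$ is never stored, put $e_i^\circ=0$. The next lemma does not depend on how the steps, the weights or the deletions are chosen.

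**Lemma 4** *For any steps $a_t$, any weights $w_t\ge0$ and any deletion rule,*

$$\sum_t\Delta_t\le\tfrac12|\theta|^2+\sum_tw_t\Big(e_t^\circ e_t-\tfrac12(e_t^\circ)^2\Big).\tag{16}$$

*In addition, at all times*

$$\sum_{i\in\mathcal I}\log(1+w_i)\le\log\det\Sigma^{-1}.\tag{17}$$

**Proof:** Track the potential

$$\Psi=\tfrac12(\theta-\mu)^\top\Sigma^{-1}(\theta-\mu)-\tfrac12\sum_{i\in\mathcal I}w_ie_i^2 ,$$

which starts at $\frac12|\theta|^2$. Each operation changes it as follows.

- The move (5) changes it by $-a_tu_t+\frac12a_t^2=-\Delta_t$.
- Storing $t$ leaves it unchanged, because $z_t=\mu^\top x_t$ at that moment.
- Deleting $i$ changes it by $-\frac12w_i(e_i-e_i^\circ)^2+\frac12w_ie_i^2=w_i\big(e_i^\circ e_i-\frac12(e_i^\circ)^2\big)$.

After the last example, delete all remaining indices. Then $\Psi=\frac12|\theta-\mu|^2\ge0$, which is (16).

For (17), rebuild $\Sigma^{-1}$ by adding the current members of $\mathcal I$ in chronological order. Let $A$ be the matrix obtained just before $i$ is added. Every term of $A$ was present when $v_i$ was computed, so $x_i^\top A^{-1}x_i\ge v_i$. Adding $i$ therefore multiplies the determinant by $1+(w_i/v_i)\,x_i^\top A^{-1}x_i\ge1+w_i$. □

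We can now finish the proof. At the start of each round, no stored index satisfies either test in (6). By the Cauchy–Schwarz inequality, the move changes $\mu^\top x_i/\sqrt{v_i}$ by at most

$$|a_t|\sqrt{x_i^\top\Sigma x_i/v_i}\le12r .$$

Hence $|e_i^\circ|\le30r+12r=42r$ for every $i$.

Split the total weight $W=\sum_tw_t$ into three parts. Let $W_0$ be the weight of the indices that survive to the end, $W_1$ the weight of those deleted while satisfying the first test in (6), and $W_2$ the weight of the other deleted indices. Those counted in $W_1$ have $\frac12(e_i^\circ)^2\ge450r^2$. Summing (12) and applying (16) gives

$$R_T(f)\le\tfrac12|\theta|^2+M+336r^2W-450r^2W_1+6,\tag{18}$$

where

$$M=\sum_t(w_t-p_t)\big(42r|e_t|-336r^2\big).$$

To bound $W_2$, follow $\log\det\Sigma^{-1}$, which starts at zero and is never negative. Storing $t$ raises it by $\log(1+w_t)\le w_t$. No deletion raises it, and a deletion counted in $W_2$ lowers it by

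$$-\log\big(1-w_i\,x_i^\top\Sigma x_i/v_i\big)>4w_i .$$

Thus $W_2\le W/4$, and so $W\le\frac43(W_0+W_1)$. It follows that

$$336W-450W_1\le448W_0 .$$

Put $\tilde A=I+\sum_{t=1}^T(w_t/v_t)x_tx_t^\top$, so that $\Sigma^{-1}\preceq\tilde A$ at all times. Since $\log(1+w)\ge w\log2$ on $[0,1]$, (17) gives $W_0\le\log_2\det\tilde A$. As $448/\log2<650$, (18) becomes

$$R_T(f)\le\tfrac12\|f\|_K^2+M+650r^2\log\det\tilde A+6.\tag{19}$$

In the deterministic version $M=0$ and $w_t/v_t\le\beta$. Hence $\det\tilde A\le\det(I+\beta\sum_tx_tx_t^\top)=\det(I+\beta\mathbf K)$, which proves (7).

In the randomized version, $p_t$, $v_t$ and $e_t$ are determined before $w_t$ is drawn. Therefore $EM=0$ and $E\tilde A\preceq I+\beta\sum_tx_tx_t^\top$. Concavity of $\log\det$ gives $E\log\det\tilde A\le\log\det(I+\beta\mathbf K)$, which proves (7) in expectation. All stored weights equal one, so (17) also gives $k\le\log_2\det\tilde A$. This proves the bound on $E\,k$. □

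The theorem is stated for exact integrals, but the argument tolerates small errors. An error $\delta$ in $\lambda_t\sqrt{v_t}$ and in $c_t$, with $c_t$ kept in $[0,\beta v_t/2]$, adds $O(\delta(|e_t|+r))$ to (12). We have $|\mu|\le6rT$ and $|e_t|\le\|\tilde A\|^{1/2}|\theta-\mu|$. For $|\theta|\le N$, taking $\delta=N^{-5}$ therefore adds $O(1)$ to the expected regret. So does a relative error $1/N$ in (4).

## D Examples

**Logistic and probit regression.** Both likelihoods satisfy the first assumption of Theorem 1 with $\beta=1$. A zero input can be predicted with no regret and skipped. Use the kernel $B^2X^\top X'$ and $N=20+T+B^2$. A weight vector of norm at most $B$ gives $\|f\|_K\le1$ and $|f(X_t)|\le N$. Moreover,

$$\log\det(I+\mathbf K)\le d\log(1+B^2T/d).$$

Theorem 1 and the count in Section 3.3 now give Corollary 1.

**Non-smooth likelihoods.** Suppose only that $P(y|z)$ is log-concave in $z$ and not almost everywhere zero. Run the filter with

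$$P_\delta(y|z)=E\,P(y|z+\delta\zeta),\qquad \zeta\sim\mathcal N(0,1).$$

Its loss is smooth, and it is convex because convolution preserves log-concavity [17]. Its second derivative equals $\delta^{-2}$ minus a non-negative variance term, so the theorem applies with $\beta=\delta^{-2}$. By Jensen's inequality, the loss of the comparator is at most $E\,\ell_t(f(X_t)+\delta\zeta)$.

If $\ell_t$ is $L$-Lipschitz with $L\ge1$, as in Laplace or quantile regression, the choice $\delta=1/(LT)$ adds at most $1$ to the regret. In the linear case the regret against the original model is $O(d\log^2(LBT))$.

**Noise-free labels.** Suppose that $|x_t|\le1$ and $Y_t\theta^\top x_t\ge\gamma>0$ for some $|\theta|\le1$. Here Lemma 4 alone gives a deterministic method that needs no integrals. Update only on mistakes, that is, when $Y_t\mu^\top x_t\le0$. Use $a_t=Y_t$ and $w_t=1/100$, and delete $i$ when $|\mu^\top x_i-z_i|>40\sqrt{v_i}$.

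Replace $x_t$ by $Y_tx_t$, and consider the first $T\ge1$ mistakes, during which $n$ deletions occur. Then $u_t\ge\gamma/\sqrt{v_t}$, $\Delta_t=u_t-\frac12$ and $|e_t|\le u_t+1$. By (3), a stored index has $x_i^\top\Sigma x_i\le100v_i$, so $|e_i^\circ|\le50$. Inequality (16) becomes

$$\tfrac12\sum_tu_t+8n\le T+\tfrac12 .$$

Hence $n\le T/4$ and $u_t\le3T$, and the latter gives $v_t\ge\gamma^2/(9T^2)$. Now (17) yields

$$\tfrac34T\log1.01\le d\log(1+T^3/\gamma^2).$$

The method therefore makes $O(d\log(2d/\gamma))$ mistakes, each at an amortized cost of $O(d^2\log(2d/\gamma))$. This is the iteration count of Vaidya's cutting plane method [19]. The cost is within a logarithm of [12], which relies on randomized data structures and fast matrix multiplication.
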